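# A Sharp Memory Threshold for Accelerated Consensus of Second-Order Multi-Agent Systems with Random Link Failures

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper determines how far the velocity-memory protocol of Dai, Yi and Chai can accelerate second-order consensus when the links of an undirected network fail at random. At each step, each link works independently with probability $q\in(0,1)$, and a failed link contributes nothing to the input. All agents use the same constant parameters and $M$ memory taps. We study the optimal mean-square convergence time in the worst case over networks whose nonzero Laplacian eigenvalues lie in an interval with endpoint ratio $\kappa$. For fixed $M$ and $q$ and for $\kappa\to\infty$, this time is $(1/q-M+o(1))\kappa$ if $Mq<1$, of order $\kappa^{2/3}$ if $Mq=1$, and of order $\sqrt\kappa$ if $Mq>1$. Thus one tap loses its square-root acceleration at every fixed failure probability, and the acceleration returns exactly when the memory is longer than the mean time between successful transmissions. The threshold and the optimal orders are also determined for unit-weight tori known to the designer.

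**Index Terms**—Multi-agent systems, second-order consensus, memory, link failures, convergence rate, lower bounds.

## I. Introduction

Consensus of second-order multi-agent systems (MASs) is a basic step in formation control and flocking, where the agents often communicate over unreliable links. Its speed depends on the ratio $\kappa=\lambda_N/\lambda_2$ of the extreme nonzero Laplacian eigenvalues. If the error decays as $r^k$, we call $T=1/(1-r)$ the convergence time.

On reliable networks, memory reduces this time substantially. The optimal memoryless protocol has $T\sim\kappa$; see [2] and [1, Remark 2]. Dai et al. [1] let each agent use its last $M$ velocities and solved the case $M=1$, obtaining $T\sim\sqrt{2\kappa}$. They treated $M>1$ numerically and observed little further gain. For first-order agents, Sarlette [3] and Yi et al. [4] proved that one tap is optimal in the worst case over a spectral interval.

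Random link failures have mainly been studied without such memory. Patterson et al. [5] analyzed the mean-square rate of first-order averaging. Xu et al. [6] gave consensusability conditions over fading networks. Elia [7] expressed mean-square stability over fading channels through $H_2$ norms, and we use this method in Section III.

The closest acceleration results come from optimization. Kidambi et al. [8] proved that one momentum term can fail to accelerate under multiplicative noise. Jain et al. [9] obtained acceleration for stochastic least squares, and Even et al. [10] obtained it for randomized gossip. Both feed each random increment into two state variables with separate gains, which the protocol of [1] does not do. Yarotsky and Velikanov [11] studied stochastic gradient methods with several memory vectors on power-law spectra. In a deterministic nonlinear setting, Pasechnyuk-Vilensky and Takáč [12] found a half-step threshold for accelerating heavy-ball discretizations. We know of no earlier result that determines how many taps are needed at a given failure probability.

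This paper answers that question for the protocol of [1], with common constant parameters and undirected links that work independently with probability $q\in(0,1)$. There are three contributions.

(i) For fixed $M$ and $q$, the optimal worst-case mean-square convergence time over a spectral interval is $(1/q-M+o(1))\kappa$, $\Theta(\kappa^{2/3})$ or $\Theta(\sqrt\kappa)$, according as $Mq<1$, $Mq=1$ or $Mq>1$.

(ii) For each fixed $M$, the order of this time is determined uniformly in $q$ and $\kappa$. In particular, one tap retains the order $\sqrt\kappa$ if and only if $1-q=O(\kappa^{-1/2})$.

(iii) On a known $D$-dimensional torus with unit weights, the threshold is $(1-q)/q=D(M-1)$. For fixed $D$, $M\ge1$ and $q$, the optimal order is found on both sides of the threshold and at it.

Section II states the problem, and Section III reduces it to scalar transfer functions. Section IV proves the lower bounds and constructs matching parameters. Section V treats given networks. Section VI contains two examples, and Section VII concludes.

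## II. Preliminaries and Problem Formulation

This section fixes the notation and defines the optimal convergence time.

### A. Preliminaries

Let $\mathcal G$ be a connected undirected network with $N\ge2$ agents, edge set $\mathcal E$ and weights $a_{ij}>0$. For an edge $e=\{i,j\}$, let $\boldsymbol b_e\in\mathbb R^N$ have entries $\sqrt{a_{ij}}$ and $-\sqrt{a_{ij}}$ at its endpoints and zeros elsewhere. The Laplacian $\mathcal L=\sum_e\boldsymbol b_e\boldsymbol b_e^T$ has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$ and orthonormal eigenvectors $\boldsymbol w_i$. Put
$$\psi_i(e)=\boldsymbol b_e^T\boldsymbol w_i/\sqrt{\lambda_i},\qquad i=2,\dots,N.$$
These vectors are orthonormal in $\mathbb R^{\mathcal E}$, so $\sum_i\psi_i(e)^2\le1$ for each $e$.

A polynomial is *$r$-stable* if its roots lie in $|z|<r$, and *Hurwitz* if they lie in $\operatorname{Re}s<0$. For $H(z)=\sum_{k\ge1}H_kz^{-k}$ with poles in $|z|<r$, write
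$$\|H\|_r^2=\sum_k|H_k|^2r^{-2k}=\frac1\pi\int_{\mathbb R}\Big|H\Big(r\frac{1+\mathrm it}{1-\mathrm it}\Big)\Big|^2\frac{dt}{1+t^2}.$$
For real polynomials $P=\sum p_js^j$ and $F=\sum f_js^j$, write
$$I(P,F)=\frac1\pi\int_{\mathbb R}\Big|\frac{P(\mathrm it)}{F(\mathrm it)}\Big|^2dt .$$
The next lemma is the classical Routh recursion for this integral, with the order of the coefficients reversed.

**Lemma 1** ([13, Ch. 5]). *Let $F$ be Hurwitz of degree $n\ge1$, with $f_0>0$ and odd part $F_o$, and let $\deg P<n$. Put*
$$\hat F=\frac1s\Big(F-\frac{f_0}{f_1s}F_o\Big),\qquad \hat P=\frac1s\Big(P-\frac{p_0}{f_1s}F_o\Big).$$
*Then $\hat F$ is Hurwitz of degree $n-1$, and $I(P,F)=p_0^2/(f_0f_1)+I(\hat P,\hat F)$.*

Here $\hat f_0=f_1$, $\hat f_1=f_2-f_0f_3/f_1$, $\hat f_2=f_3$ and $\hat p_0=p_1$. For $n\ge2$, two steps give
$$I(P,F)\ge\frac{p_0^2}{f_0f_1}+\frac{p_1^2}{f_1f_2-f_0f_3},\tag{1}$$
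with equality if $n=2$. For $n=3$, three steps give
$$I(P,F)=\frac{p_2^2f_0f_1+(p_1^2-2p_0p_2)f_0f_3+p_0^2f_2f_3}{f_0f_3(f_1f_2-f_0f_3)}.\tag{2}$$

The letters $c,C$ denote positive constants that may change between occurrences. We write $f\asymp g$ if $cg\le f\le Cg$.

### B. Problem Formulation

The agents have sampling period $\tau$ and obey
$$x_i(k+1)=x_i(k)+\tau v_i(k),\qquad v_i(k+1)=v_i(k)+\tau u_i(k).\tag{3}$$
Let $\chi_e(k)\in\{0,1\}$ be independent over edges and times, with mean $q\in(0,1)$. Each agent applies the protocol of [1] over the links that currently work:
$$u_i(k)=\sum_{j:\{i,j\}\in\mathcal E}\chi_{\{i,j\}}(k)\,a_{ij}\big[\varepsilon_1(x_j(k)-x_i(k))+\varepsilon_2(v_j(k)-v_i(k))\big]+\sum_{l=0}^M\theta_lv_i(k-l).\tag{4}$$
The parameters are arbitrary real numbers with $\sum_l\theta_l=0$, which is necessary for consensus [1, Lemma 3]. The link terms cancel in the network average. Hence, when the memory is initialized with $v_i(0)$, the average velocity is constant.

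**Definition 1.** Let $\boldsymbol y(k)$ collect the projections of $\boldsymbol x(k),\boldsymbol v(k),\dots,\boldsymbol v(k-M)$ onto $\boldsymbol1^\perp$. The mean-square convergence rate is
$$r_M(\mathcal G)=\sup_{\boldsymbol y(0)}\limsup_{k\to\infty}\big(\mathbb E\|\boldsymbol y(k)\|^2\big)^{1/(2k)}.\tag{5}$$
The convergence time is $1/(1-r_M(\mathcal G))$, or $\infty$ if $r_M(\mathcal G)\ge1$.

Without failures, (5) is the spectral-radius rate used in [1].

Let $T_M^*(\mathcal G)$ be the infimum of the convergence time over the parameters. Given an interval $[\underline\lambda,\bar\lambda]$ with $\kappa=\bar\lambda/\underline\lambda$, let $T_M^*(\kappa)$ be the infimum over the parameters of the worst convergence time among networks with $\lambda_2,\dots,\lambda_N$ in that interval. By scaling the gains, it depends on the interval only through $\kappa$. Throughout,
$$m=M-1,\qquad \sigma^2=\frac{1-q}q,\qquad \Delta=\frac1q-M=\sigma^2-m .$$
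We parametrize $r\in(0,1)$ by $Y=(1+r)/(1-r)>1$, so that $1/(1-r)=(Y+1)/2$.

## III. Consensus Analysis

This section expresses the rate through one transfer function for each eigenvalue. Define $Q$ and $G$ by
$$(z-1)Q(z)=z^M\Big(z-1-\tau\sum_l\theta_lz^{-l}\Big),\qquad G(z)=q\tau\varepsilon_2(z-1)+q\tau^2\varepsilon_1 .$$
Choosing the parameters amounts to choosing a real monic $Q$ of degree $M$ and a real $G$ of degree at most one. Put
$$d(z,\lambda)=(z-1)^2Q(z)+\lambda z^MG(z),\qquad H_\lambda(z)=\frac{\lambda z^MG(z)}{d(z,\lambda)}.\tag{6}$$
By [1, Lemma 5], $d(z,\lambda_i)$ is the characteristic polynomial of the $i$th mode of the mean dynamics.

**Theorem 1.** *Consider (3) and (4) on $\mathcal G$, and let $0<r\le1$.*

*(i) If $r_M(\mathcal G)<r$, then $d(\cdot,\lambda_i)$ is $r$-stable for all $i\ge2$, and $\sigma^2\sum_{i\ge2}\|H_{\lambda_i}\|_r^2<|\mathcal E|$.*

*(ii) If these polynomials are $r$-stable and $\sigma^2\sum_{i\ge2}\psi_i(e)^2\|H_{\lambda_i}\|_r^2<1$ for every edge $e$, then $r_M(\mathcal G)\le r$.*

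*Proof.* Put $\boldsymbol\phi=q\tau(\varepsilon_1\boldsymbol x+\varepsilon_2\boldsymbol v)$, $o_e=\boldsymbol b_e^T\boldsymbol\phi$ and $n_e=(\chi_e/q-1)o_e$. Then
$$\boldsymbol v(k+1)=\boldsymbol v(k)+\tau\sum_l\theta_l\boldsymbol v(k-l)-\mathcal L\boldsymbol\phi(k)-\sum_e\boldsymbol b_en_e(k).$$
This is the mean system driven by the inputs $n_e(k)$. They have mean zero, are pairwise uncorrelated, and have variances $\sigma^2\mathbb Eo_e(k)^2$.

The transfer function from $n_{e'}$ to $o_e$ is $-\sum_i\psi_i(e)\psi_i(e')H_{\lambda_i}$. If $t_{ee'}$ is its impulse response and $o_e^0$ is the free response, then
$$\mathbb Eo_e(k)^2=o_e^0(k)^2+\sigma^2\sum_{e'}\sum_{j<k}t_{ee'}(k-j)^2\,\mathbb Eo_{e'}(j)^2.\tag{7}$$
In (i), $r$-stability follows from $\|\mathbb E\boldsymbol y\|^2\le\mathbb E\|\boldsymbol y\|^2$. Thus in both parts the symmetric nonnegative matrix $W_{ee'}=\sum_kt_{ee'}(k)^2r^{-2k}$ is finite. Orthonormality of the $\psi_i$ gives
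$$\sum_{e'}W_{ee'}=\sum_i\psi_i(e)^2\|H_{\lambda_i}\|_r^2.\tag{8}$$

(i) For each $e'$, start a trajectory at time 1 from the state produced by a unit pulse in $n_{e'}$ at time 0. Let $V_e$ be the total of $\sum_kr^{-2k}\mathbb Eo_e(k)^2$ over these trajectories. It is finite, and (7) gives $V=W\boldsymbol1+\sigma^2WV$. Let $\boldsymbol p\ge0$ be a nonzero eigenvector of $W$ for its spectral radius $\rho$. Then
$$(1-\sigma^2\rho)\,\boldsymbol p^TV=\rho\,\boldsymbol p^T\boldsymbol1,$$
so $\sigma^2\rho<1$. Since $\rho\ge\boldsymbol1^TW\boldsymbol1/|\mathcal E|$, the claim follows by summing (8) over $e$.

(ii) Fix an initial state, multiply (7) by $r^{-2k}$, and sum up to a finite horizon. By (8), the row sums of $\sigma^2W$ are less than one, so these sums are bounded independently of the horizon. Hence $\sum_kr^{-2k}\mathbb En_e(k)^2<\infty$. The mean system is $r$-stable and its inputs are uncorrelated, so $\sum_kr^{-2k}\mathbb E\|\boldsymbol y(k)\|^2<\infty$. ∎

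Call $Y$ *feasible* if some pair $Q,G$ makes $d(\cdot,\lambda)$ $r$-stable, with $\sigma^2\|H_\lambda\|_r^2<1$, for every $\lambda\in[\underline\lambda,\bar\lambda]$.

**Corollary 1.** *$T_M^*(\kappa)$ is the infimum of $(Y+1)/2$ over feasible $Y$.*

*Proof.* Theorem 1(ii) and $\sum_i\psi_i(e)^2\le1$ give the upper bound. For the lower bound, apply Theorem 1(i) to two agents joined by an edge of weight $\lambda/2$. ∎

## IV. Accelerated Consensus

This section bounds $\|H_\lambda\|_r$ from below for all parameters and from above for a particular design. The two estimates together give the threshold.

### A. Lower Bounds for Arbitrary Control Parameters

In this subsection, $0<\lambda_0\le\lambda$ and $\xi=\lambda_0/\lambda$. Both $d(\cdot,\lambda_0)$ and $d(\cdot,\lambda)$ are assumed to be $r$-stable with $r<1$. If $z_j$ are the roots of $d(\cdot,\lambda)$, put
$$F_\lambda(s)=\frac{(1-s)^{M+2}}{d(1,\lambda)}\,d\Big(\frac{1+s}{1-s},\lambda\Big)=\prod_{j=1}^{M+2}(1+\zeta_js),\qquad\zeta_j=\frac{1+z_j}{1-z_j}.$$
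Each $\zeta_j$ lies in the disc with diameter $[1/Y,Y]$. Hence $F_\lambda$ is Hurwitz of degree $M+2$, and
$$0<|\zeta_j|^2\le Y\operatorname{Re}\zeta_j.\tag{9}$$

Let $B(s)=(1-s)(1+s)^M$. By (6), there are a real number $\vartheta$ and a polynomial $\tilde Q$, both independent of $\lambda$, such that
$$F_\lambda=E+\lambda^{-1}s^2\tilde Q,\qquad E(s)=B(s)(1+\vartheta s).$$
In the variable $s$ we have $H_\lambda=E/F_\lambda$, and
$$F_\lambda=(1-\xi)E+\xi F_{\lambda_0}.\tag{10}$$
All three polynomials have constant coefficient 1 and the same linear coefficient $S=\vartheta+m=\sum_j\zeta_j>0$. Define
$$Z=\max\{Y,S\},\qquad\text{so that}\qquad Z\le(M+2)Y .$$

**Lemma 2.** *The coefficients of $F_{\lambda_0}$ satisfy*
$$f_2\le ZS,\qquad f_3\le Z^2S,\qquad f_1f_2-f_3\le ZS^2/2.\tag{11}$$
*If $\xi<1$, then also*
$$Z\le M+Y+\frac{\xi}{1-\xi}\,Y(1-1/Y)^{-M}.\tag{12}$$

*Proof.* Group conjugate roots to write $F_{\lambda_0}=\prod_j(1+\beta_js+\beta_j's^2)$, with $\beta_j'=0$ for a real root. By (9), $\beta_j>0$ and $0\le\beta_j'\le Y\beta_j/2$. Also $\sum\beta_j=S$. Let $\pi_2\le S^2/2$ and $\pi_3\le S^3/6$ be the second and third elementary symmetric functions of the $\beta_j$. Then
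$$f_2=\pi_2+\sum\beta_j',\qquad f_3=\pi_3+\sum\beta_j'(S-\beta_j).$$
This gives the first two bounds, and
$$f_1f_2-f_3=S\pi_2-\pi_3+\sum\beta_j\beta_j'\le Z\Big(\pi_2+\frac12\sum\beta_j^2\Big)=\frac{ZS^2}2 .$$

By (9), $|1-\zeta_j/Y|\le1$, and $1-\zeta_j/Y\ge0$ when $\zeta_j$ is real. Thus $F_\lambda(-1/Y)\ge0$ and $F_{\lambda_0}(-1/Y)\le1$. Now (10) gives
$$(1+1/Y)(1-1/Y)^M(\vartheta/Y-1)\le\xi/(1-\xi),$$
which implies (12). ∎

**Theorem 2.** *Suppose that $d(\cdot,\lambda_0)$ and $d(\cdot,\lambda)$ are $r$-stable, with $r<1$ and $\xi=\lambda_0/\lambda\le1$. If $M\ge1$, then*
$$\|H_\lambda\|_r^2\ge\frac{1+(M^2+\xi Z^2)^{-1}}{m+\xi Z/2}.\tag{13}$$
*If $M=0$, then*
$$\|H_\lambda\|_r^{-2}\le-1+\xi(1+Z/2).\tag{14}$$

*Proof.* For a polynomial $1+Ss+f_2s^2+f_3s^3+\cdots$, define
$$h=\frac{Sf_2-f_3}{S^2},\qquad g=\frac{f_3}S .$$
Both quantities respect the convex combination (10).

Write $B=1+ms+B_2s^2+B_3s^3+\cdots$. The binomial formula gives $mB_2-B_3=(m^3-m)/3\ge0$ and $B_2\le M^2$. Since $\vartheta=S-m$,
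$$h(E)=m-\frac{m^2}S+\frac{m^3-m}{3S^2},\qquad g(E)=B_2-\frac{m^3-m}{3S}.$$
Thus $g(E)\le M^2$, and $h(E)\le m$ whenever $S\ge m/3$. In that case (10) and (11) give
$$h(F_\lambda)\le(1-\xi)m+\xi Z/2,\qquad g(F_\lambda)\le M^2+\xi Z^2.\tag{15}$$
In the rest of the proof, $h$ and $g$ are evaluated at $F_\lambda$.

Let $M\ge1$ and $P=(1+s)^m(1+\vartheta s)=1+Ss+\cdots$. The Hurwitz property gives $h,g>0$. Since $|E(\mathrm it)|^2=(1+t^2)^2|P(\mathrm it)|^2$,
$$\|H_\lambda\|_r^2\ge\|H_\lambda\|_1^2=I(P,F_\lambda)+I(sP,F_\lambda).$$
By (1), the first term is at least $1/S+1/h$. By Lemma 1, the second equals $I(P,\hat F_\lambda)$. The polynomial $\hat F_\lambda$ has nonnegative coefficients, with $\hat f_1=Sh$ and $\hat f_2=Sg$. So (1) bounds the second term below by $1/(hg)$. Therefore
$$\|H_\lambda\|_r^2\ge\frac1S+\frac{1+1/g}{h}.$$
If $S\ge m/3$, this and (15) prove (13). Otherwise $m\ge1$ and $1/S>3/m$, whereas the right side of (13) is at most $2/m$.

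If $M=0$, then $\vartheta=S+1$, and (1) gives $\|H_\lambda\|_1^2=I(1+\vartheta s,F_\lambda)\ge1/h>0$. Now (15) with $m=-1$ proves (14). ∎

For a full spectral interval, a lower bound of order $\sqrt\kappa$ follows from the gain-margin method used in [4]. The next lemma also covers discrete spectra.

**Lemma 3.** *Let $\Lambda\subseteq[\underline\lambda,\bar\lambda]$ contain both endpoints and meet $[t,4t]$ for every $t\in[\underline\lambda,\bar\lambda]$. If $d(\cdot,\lambda)$ is $r$-stable for all $\lambda\in\Lambda$, then $Y\ge c\sqrt\kappa$, where $c$ depends only on $M$.*

*Proof.* We may assume $Y^2\le\kappa$. Take $\lambda_0=\underline\lambda$ and $\lambda\in\Lambda\cap[Y^2\underline\lambda,4Y^2\underline\lambda]$, so that $\xi\le Y^{-2}$. The coefficients of $E$ are $O(1+S)$. By (10) and (11), so are the coefficients $f_1,f_2,f_3$ of $F_\lambda$.

The polynomial $F_\lambda+F_\lambda'$ is Hurwitz, because $\operatorname{Re}(F_\lambda'/F_\lambda)>0$ on $\operatorname{Re}s\ge0$. Write it as $(1+S)\prod_j(1+\beta_js+\beta_j's^2)$ with $\beta_j,\beta_j'\ge0$. Its linear and quadratic coefficients are $O(1+S)$, so $\sum(\beta_j+\beta_j')=O(1)$. Hence
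$$F_\lambda(1)\le(1+S)\exp\sum(\beta_j+\beta_j')\le C(1+S).$$
Since $E(1)=0$, we have $\lambda F_\lambda(1)=\bar\lambda F_{\bar\lambda}(1)\ge\bar\lambda(1+S)$. Thus $\bar\lambda\le C\lambda\le4CY^2\underline\lambda$. ∎

### B. Construction of the Control Parameters

Let $M\ge1$, $\eta=1/Y$, $\gamma,\delta\in(0,1)$ and $G_0>0$. Choose
$$Q(z)=\Big(z-r\frac{1-\gamma}{1+\gamma}\Big)\Big(z^m+r^m\frac{1-\delta}{1+\delta}\Big),\qquad G(z)=G_0(z-r),\tag{16}$$
omitting the second factor of $Q$ if $M=1$. Under the substitution $z=r(1+s)/(1-s)$, the polynomial $(1-s)^{M+2}d(z,\lambda)$ becomes a positive multiple of
$$\Psi(s)=A(s)R_\delta(s)+\mu sB(s),\tag{17}$$
where $\mu$ is a positive multiple of $G_0\lambda$, and
$$A(s)=(s-\eta)^2(s+\gamma),\qquad R_\delta(s)=\frac{1+\delta}2(1+s)^m+\frac{1-\delta}2(1-s)^m .$$
If $\Psi$ is Hurwitz of degree $M+2$, then $d(\cdot,\lambda)$ is $r$-stable, and
$$\|H_\lambda\|_r^2=\frac1\pi\int_{\mathbb R}\frac{\mu^2t^2(1+t^2)^M}{|\Psi(\mathrm it)|^2}\,dt.\tag{18}$$

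**Theorem 3.** *Let $M\ge1$ and $0<\nu<1$. There is $C_1=C_1(M,\nu)>1$ with the following property. If $Y^2\ge C_1\kappa$, then some design (16) makes $d(\cdot,\lambda)$ $r$-stable for all $\lambda\in[\underline\lambda,\bar\lambda]$, and*
$$\|H_\lambda\|_r^2\le\frac{1+C_1\kappa/Y^2}{m+\frac12\nu^2\xi(1-\nu\xi)Y}+\frac{C_1\kappa}{Y^2},\qquad\xi=\underline\lambda/\lambda.\tag{19}$$

*Proof.* Take $\gamma=4\eta/(1-\nu)^2$. Once $\delta$ is fixed below, choose $G_0$ so that $\mu=2\gamma\eta/(\nu\xi)$. The largest value of $\mu$ is
$$\bar\mu=\frac{8\kappa}{\nu(1-\nu)^2Y^2}.$$
A large $C_1$ makes $\eta$, $\gamma$ and $\bar\mu$ as small as needed. All constants in the proof other than $C_1$ depend only on $M$.

Write $A=s^3+\alpha_2s^2+\alpha_1s+\alpha_0$. Then
$$\alpha_2=\gamma-2\eta,\qquad\alpha_1=\eta^2-2\gamma\eta\in(-\nu\mu,0),\qquad\alpha_0=\gamma\eta^2\in(0,\mu\gamma).$$

*Step 1: factorization.* Regard $\alpha_0,\alpha_1,\alpha_2,\mu,\delta$ temporarily as independent variables near zero. At zero, $\Psi=s^3R_0$, with $R_0(0)=1$. The linear map $(P_1,P_2)\mapsto P_1R_0+s^3P_2$, for $\deg P_1\le2$ and $\deg P_2\le m$, is a bijection onto the polynomials of degree at most $m+3$. The implicit function theorem gives a locally unique smooth factorization
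$$\Psi=\tilde AR,\qquad\tilde A=s^3+\tilde\alpha_2s^2+\tilde\alpha_1s+\tilde\alpha_0,\qquad\deg R\le m .$$
At $\mu=0$ the factors are $A$ and $R_\delta$. Hence $\tilde A-A$ and $R-R_\delta$ have coefficients $O(\mu)$, uniformly in the other variables. In particular, there is $C_0>0$ such that
$$|R(s)-R_\delta(s)|\le C_0\mu|1+s|^m\qquad(\operatorname{Re}s\ge0).$$
On the same half-plane, $|R_\delta(s)|\ge\delta|1+s|^m$. Fix $\delta=2C_0\bar\mu$. Then $|R|\ge|R_\delta|/2$ there, so $R$ is Hurwitz of degree $m$.

*Step 2: the cubic factor.* Compare Taylor coefficients at zero in
$$\tilde A=\Big(A+\mu s\frac B{R_\delta}\Big)\frac{R_\delta}R .$$
We have $B/R_\delta=1+m(1-\delta)s+\cdots$. The first three coefficients of $R_\delta/R-1$ are $O(\mu)$, and this function is constant if $m=0$. It follows that
$$\tilde\alpha_0=\alpha_0(1+O(\mu)),\qquad\tilde\alpha_1=\alpha_1+\mu+O(\mu^2),\qquad\tilde\alpha_2=\alpha_2+m\mu+O(\mu\gamma+m\mu\bar\mu).$$
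In particular, $\tilde\alpha_0,\tilde\alpha_1>0$. Put $\Gamma=(\tilde\alpha_1\tilde\alpha_2-\tilde\alpha_0)/\mu^2$. Since $\alpha_1\alpha_2-\alpha_0=-2\eta(\gamma-\eta)^2$,
$$\mu^2\Gamma=m\mu^2+\mu(\alpha_2+m\alpha_1)-2\eta(\gamma-\eta)^2+O\big(\mu^2(\gamma+m\bar\mu)\big).$$
Consequently,
$$\Gamma\ge m(1-C\bar\mu)+\frac\gamma\mu\Big[1-\frac{2\gamma\eta}\mu-\Big(\frac{2\eta}\gamma+2m\eta+C\mu\Big)\Big].$$
Here $2\gamma\eta/\mu=\nu\xi$ and $\gamma/\mu=\nu\xi Y/2$. For large $C_1$, the inner parenthesis is at most $(1-\nu)^2\le(1-\nu)(1-\nu\xi)$. Thus
$$\Gamma\ge m(1-C\bar\mu)+\tfrac12\nu^2\xi(1-\nu\xi)Y>0.\tag{20}$$
By the Routh criterion, $\tilde A$ is Hurwitz. Hence $\Psi$ is Hurwitz of degree $M+2$.

*Step 3: the norm.* Choose $t_0>0$, depending only on $M$, so that $|R(\mathrm it)|\ge1/2$ for $|t|\le t_0$. On this interval, $(1+t^2)^M/|R(\mathrm it)|^2$ is even, has bounded second derivative, and equals $1+O(\mu)$ at zero. It is therefore at most $1+C\mu+Ct^2$. By (2), this interval contributes to (18) at most
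$$\mu^2\big[(1+C\mu)I(s,\tilde A)+C\,I(s^2,\tilde A)\big]=\frac{1+C\mu+C\tilde\alpha_1}\Gamma=\frac{1+O(\bar\mu)}\Gamma .$$

For $|t|\ge t_0$, we have $|\tilde A(\mathrm it)|\ge|t|^3/2$ and $|R|\ge|R_\delta|/2$. This part of (18) is at most
$$\frac{C\mu^2}\pi\int_{\mathbb R}\frac{(1+t^2)^m}{|R_\delta(\mathrm it)|^2}\frac{dt}{1+t^2}=\frac{C\mu^2}{2\pi}\int_0^{2\pi}\frac{d\omega}{\big|\frac{1+\delta}2+\frac{1-\delta}2e^{\mathrm im\omega}\big|^2}\le\frac{C\mu^2}\delta=O(\bar\mu).$$
Adding the two parts and using (20) proves (19). ∎

*Remark 1.* The estimate (20) shows the roles of the taps. The first tap supplies momentum. The other $m$ taps supply phase lead, which adds about $m\mu$ to the damping coefficient $\tilde\alpha_2$, while the failures require damping of about $\sigma^2\mu$. The roots of $Q$ in (16) lie in $|z|<r$, so the memory adds no unstable mode to the network average.

### C. The Memory Threshold

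**Theorem 4.** *Consider the MAS (3) under the protocol (4).*

*(i) For fixed $M\ge0$ and $q\in(0,1)$, as $\kappa\to\infty$,*
$$T_M^*(\kappa)=\begin{cases}(1/q-M+o(1))\,\kappa,&Mq<1,\\ \Theta(\kappa^{2/3}),&Mq=1,\\ \Theta(\kappa^{1/2}),&Mq>1.\end{cases}$$

*(ii) The following estimates hold for all $q\in(0,1)$ and $\kappa\ge1$, with constants depending only on $M$. We have $T_0^*(\kappa)\asymp\kappa/q$ and $T_1^*(\kappa)\asymp\sqrt\kappa+\Delta\kappa$. For $M\ge2$,*
$$T_M^*(\kappa)\asymp\begin{cases}\Delta\kappa+\kappa^{2/3},&\Delta\ge0,\\ \min\big\{\kappa^{2/3},\sqrt{\kappa/|\Delta|}\big\},&\Delta<0.\end{cases}$$

*Proof.* By Corollary 1, it suffices to estimate the infimum of the feasible $Y$.

*Lower bounds.* Let $Y$ be feasible, and apply Theorem 2 with $\lambda_0=\underline\lambda$ and $\lambda=\bar\lambda$. For $M=0$, (14) gives
$$\kappa/q<1+Z/2\le2Y.\tag{21}$$
For $M\ge1$, (13) gives
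$$\Delta+\frac{\sigma^2}{M^2+Z^2/\kappa}<\frac Z{2\kappa}.\tag{22}$$
Lemma 3 gives $Y\ge c\sqrt\kappa$. Together with $Z\le(M+2)Y$, this turns (22) into
$$\Delta+c\sigma^2\kappa/Y^2<CY/\kappa.\tag{23}$$
The lower bounds in (ii) for $M=0$ and $M=1$ follow.

Let $M\ge2$. If $\sigma^2\le1/2$, then $\Delta\le-1/2$, and the bound $Y\ge c\sqrt\kappa$ suffices. Suppose that $\sigma^2>1/2$. If $\Delta\ge0$, each term on the left of (23) is smaller than the right side, so $Y\ge c\Delta\kappa$ and $Y\ge c\kappa^{2/3}$. If $\Delta<0$, at least one of $|\Delta|$ and $Y/\kappa$ is at least $c\kappa/Y^2$. This gives the stated minimum.

Now fix $M$ and $q$ with $\Delta>0$. By (21) or (22), $Z\ge2\Delta\kappa-2$, so $Y\to\infty$ with $\kappa$. Then (12) gives $Z\le(1+o(1))Y$. Hence $Y\ge(2\Delta-o(1))\kappa$.

*Upper bound for $M=0$.* Take $G=G_0(z-r)$. The substitution of Section IV-B now gives $\Psi=(s-\eta)^2+\mu s(1-s)$. For $2\eta<\mu<1$ this polynomial is Hurwitz, and (1) gives
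$$\|H_\lambda\|_r^2=\frac{\mu^2}{(\mu-2\eta)(1-\mu)}.$$
Both stability and $\sigma^2\|H_\lambda\|_r^2<1$ follow from $\mu/q+2\eta/\mu\le1$. Choose $Y=2(\kappa+1)^2/(q\kappa)$, and let $\mu$ range from $q/(\kappa+1)$ to $q\kappa/(\kappa+1)$. The last inequality is an equality at both endpoints, and it holds between them by convexity. This proves both assertions for $M=0$.

*Upper bounds for $M\ge1$.* Put
$$\varphi=\min_{1/\kappa\le\xi\le1}\tfrac12\nu^2\xi(1-\nu\xi),\qquad t=C_1\kappa/Y^2.$$
If $t\le q/2$, then $\sigma^2t<1/2$ and $(1+t)/(1-\sigma^2t)<1+2t/q$. By (19), $Y$ is therefore feasible whenever
$$Y^2\ge\frac{2C_1\kappa}q\qquad\text{and}\qquad\Delta+\frac{2C_1\sigma^2\kappa}{qY^2}\le\varphi Y.\tag{24}$$

For (ii), take $\nu=1/2$, so that $\varphi\ge1/(16\kappa)$. Let $C_2$ be sufficiently large, depending on $M$. The following choices satisfy (24).

- If $M=1$, take $Y=C_2(\sqrt\kappa+\Delta\kappa)\ge C_2\sqrt\kappa/q$. Since $\Delta=\sigma^2$, the left side of the second condition is at most $2\Delta$.
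- If $M\ge2$ and $\Delta\ge0$, take $Y=C_2(\Delta\kappa+\kappa^{2/3})\ge C_2\kappa^{2/3}/(Mq)$. Since $\sigma^2\le1/q$, that left side is at most $\Delta+2C_1M^2C_2^{-2}\kappa^{-1/3}$.
- If $\Delta<0$, then $\sigma^2$, $1/q$ and $|\Delta|$ are at most $M$. The choice $Y=C_2\kappa^{2/3}$ works as in the preceding case. The choice $Y=C_2\sqrt{\kappa/|\Delta|}$ also works, because it makes that left side negative.

This proves (ii). It also proves the last two cases of (i), since $Mq\ge1$ forces $M\ge2$.

Finally, fix $\Delta>0$ and any $\nu<1$. By concavity, $\varphi=(\nu^2/2+o(1))/\kappa$. Thus $Y=2\Delta\kappa/\nu^3$ satisfies (24) for large $\kappa$. Letting $\nu\to1$ proves the first case of (i). ∎

*Remark 2.* The mean time between successful transmissions on a link is $1/q$. While $M<1/q$, each tap removes $(1+o(1))\kappa$ from the optimal time. The least memory that achieves the order $\sqrt\kappa$ is $\lfloor1/q\rfloor+1$. In particular, for fixed $q\in(1/2,1)$, the second tap improves on the first by a factor of order $\sqrt\kappa$.

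## V. Extension to Given Networks

This section shows that the loss of acceleration also occurs when the designer knows the whole network.

**Corollary 2.** *On every connected network with unit weights and maximum degree $d_{\max}$,*
$$T_1^*(\mathcal G)\ge\frac{2\sigma^2}{3\lambda_2}\ge\frac{\sigma^2}{3d_{\max}}\cdot\frac{\lambda_N}{\lambda_2}.$$

*Proof.* Suppose that $r_1(\mathcal G)<r<1$. By (13), $\|H_{\lambda_i}\|_r^2\ge2\lambda_i/(3Y\lambda_2)$. Since $\sum_i\lambda_i=2|\mathcal E|$, Theorem 1(i) gives $Y>4\sigma^2/(3\lambda_2)$. The second inequality follows from $\lambda_N\le2d_{\max}$. ∎

Let $\mathcal G_K$ be the $D$-dimensional torus with side $K\ge3$ and unit weights. It has $N=K^D$ agents and $DN$ edges. Its eigenvalues are $\sum_{j=1}^D4\sin^2(\pi k_j/K)$, for integers $-K/2<k_j\le K/2$. Thus $\kappa=\lambda_N/\lambda_2\asymp K^2$.

**Theorem 5.** *Fix $D\ge1$, $M\ge1$ and $q\in(0,1)$, and let $K\to\infty$. Then $T_M^*(\mathcal G_K)\asymp\kappa$ if $\sigma^2>D(M-1)$, and $T_M^*(\mathcal G_K)\asymp\sqrt\kappa$ if $\sigma^2<D(M-1)$. If $\sigma^2=D(M-1)$, then*
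$$T_M^*(\mathcal G_K)\asymp\begin{cases}\kappa^{3/5},&D=1,\\ \kappa^{2/3}(\log\kappa)^{-1/3},&D=2,\\ \kappa^{2/3},&D\ge3.\end{cases}$$

*Proof.* Theorem 4 gives $T_M^*(\mathcal G_K)=O(\kappa)$, so Corollary 2 settles $M=1$. Let $M\ge2$.

The torus is edge-transitive, so the right side of (8) does not depend on $e$. By Theorem 1, $T_M^*(\mathcal G_K)$ is the infimum of $(Y+1)/2$ over those $Y$ for which some parameters make all modes $r$-stable and give
$$J:=\frac mN\sum_{i\ge2}\|H_{\lambda_i}\|_r^2<\frac{Dm}{\sigma^2}.\tag{25}$$
The spectrum contains the numbers $4\sin^2(\pi k/K)$, $1\le k\le K/2$, whose consecutive ratios are at most 4. It also contains the first $D$ multiples of the largest of them. Hence Lemma 3 applies, and $Y\ge c\sqrt\kappa$.

Define the increasing function
$$\Xi(t)=\frac1N\sum_{i=1}^N\frac t{\lambda_i+t}.$$
The eigenvalue with index vector $\boldsymbol k$ is comparable to $|\boldsymbol k|^2/K^2$. For $K^{-2}\le t\le1/2$, comparison with $\int_{[0,1]^D}t\,(|\boldsymbol\omega|^2+t)^{-1}d\boldsymbol\omega$ gives
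$$\Xi(t)\asymp\sqrt t\ \ (D=1),\qquad\Xi(t)\asymp t\log(1/t)\ \ (D=2),\qquad\Xi(t)\asymp t\ \ (D\ge3).\tag{26}$$

For $Y\le\kappa$, sum (13) over the nonzero eigenvalues with $\lambda_0=\lambda_2$. The term 1 in its numerator contributes at least $1-\Xi(CY/\kappa)$ to $J$. The eigenvalues have mean $2D$ and are at most $4D$, so at least $N/3$ of them are at least 1. For each of these, $\xi\le C/\kappa$, and the other term in (13) is at least $c\kappa/Y^2$. Thus
$$J\ge1-\Xi(CY/\kappa)+c\kappa/Y^2.\tag{27}$$
Conversely, for $Y^2\ge C_1\kappa$, Theorem 3 with $\nu=1/2$ gives parameters for which
$$J\le1-\Xi(cY/\kappa)+C\kappa/Y^2.\tag{28}$$

If $\sigma^2>Dm$ and $Y\le\kappa$, then (25) and (27) keep $\Xi(CY/\kappa)$ away from zero. By (26), $Y\ge c\kappa$.

If $\sigma^2<Dm$, then (28) implies (25) when $Y$ is a large multiple of $\sqrt\kappa$.

If $\sigma^2=Dm$, let $Y_c$ solve $Y_c^2\,\Xi(Y_c/\kappa)=\kappa$. Since $\Xi$ is increasing, (27) excludes all $Y$ below a small multiple of $Y_c$, and (28) admits a large multiple of $Y_c$. Solving for the order of $Y_c$ by (26) gives the three stated orders. ∎

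*Remark 3.* On a ring of $N$ agents, the optimal time has order $N^2$, $N^{6/5}$ or $N$, according as $Mq<1$, $Mq=1$ or $Mq>1$.

## VI. Numerical Examples

Both examples are evaluated from the formulas above and use no simulation.

### A. The Failure-Free Optimal Parameters

Take the one-tap parameters of [1, Theorem 2] for $[\underline\lambda,\bar\lambda]$, with failure-free rate $\varrho$. Divide $\varepsilon_1$ and $\varepsilon_2$ by $q$, so that the mean dynamics are unchanged. Then $d(z,\bar\lambda)=(z^2-\varrho^2)(z+\varrho^2)$.

With $\zeta=(1-\varrho^2)/(1+\varrho^2)$ and $S=\zeta+2/\zeta$, we have $F_{\bar\lambda}=1+Ss+3s^2+\zeta s^3$. Formula (2) gives
$$\|H_{\bar\lambda}\|_1^2=\frac{S^3+(S^2+4)\zeta}{\zeta(3S-\zeta)}.$$
For the value $\varrho=0.779$ in [1, Table I], this is about $100.5$. At a failure probability of 1%, $\sigma^2=1/99$. By Theorem 1(i), exponential mean-square convergence then fails on the two-agent network with eigenvalue $\bar\lambda$.

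### B. One Tap Versus Two Taps

Let $q=0.8$ and $\kappa=10^4$. Inequalities (12), (21) and (22) give $T_0^*(\kappa)\ge12498$ and $T_1^*(\kappa)\ge2499$.

For $M=2$, use (16) with $Y=600$, $\gamma=4\eta$ and $\delta=1/2$. Choose $G_0$ so that $\mu\in[3\times10^{-5},0.3]$, which gives $\mu\ge10.8\eta^2$. The coefficients of $\Psi$ are
$$f_0=4\eta^3,\quad f_1=\mu-7\eta^2+2\eta^3,\quad f_2=\mu+2\eta-3.5\eta^2,\quad f_3=1+\eta-\mu,\quad f_4=0.5-\mu .$$
On the whole interval, $\hat f_1=f_2-f_0f_3/f_1$ lies in $[\mu+0.9\eta,\mu+2\eta]$, and
$$f_1(\hat f_1f_3-f_1f_4)\ge(\mu-7\eta^2)(0.5\mu+0.6\eta)\ge0.5\mu^2 .$$
Hence $\Psi$ is Hurwitz by the Routh criterion. Lemma 1 and (2) give
$$\|H_\lambda\|_r^2=\frac{\mu^2(f_1\hat f_1/f_4+2f_1+f_3)}{f_1(\hat f_1f_3-f_1f_4)}\le3.52<4=\sigma^{-2}.$$
Thus $T_2^*(\kappa)\le300.5$. This design is more than eight times faster in the worst case than every one-tap design. For comparison, the one-tap optimum without failures is about 142.

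## VII. Conclusion

For the constant-parameter velocity-memory protocol under independent link failures, the optimal worst-case mean-square convergence time changes order at $Mq=1$. Its leading constant has been found below this threshold, and its order has been found at and above it. The same estimates give the threshold on known tori. The leading constants for $Mq\ge1$ remain open. The lower bounds concern the protocol (4), and do not cover time-varying gains or protocols that store messages from neighbors.
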